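\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm2e}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tE}{\widetilde{\mathcal{E}}}
\newcommand{\tR}{\widetilde{\mathcal{R}}}
\newcommand{\tw}{\widetilde{w}}

\begin{document}
\title{On the Exact Convergence Rate of $K$-step Averaging Stochastic Gradient Descent for Nonconvex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to universal constants, the worst-case convergence rate of $K$-step averaging stochastic gradient descent (K-AVG, or local SGD) with a fixed stepsize, on smooth nonconvex objectives with i.i.d.\ data and bounded variance. The best previous bound contains a term of order $1/N$ after $N$ communication rounds, however large $K$ is. Under the same assumptions, we show that this term can be divided by a factor of order $\log K$ as $K$ grows. K-AVG can therefore outperform mini-batch SGD by an unbounded factor without any convexity. For weakly convex objectives our improvement can be polynomial in $K$. We prove a matching lower bound for all values of the problem parameters. In particular, the error floor grows exponentially with the product of the stepsize and $K$, so the logarithmic gain is the largest possible.
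\end{abstract}

\section{Introduction}

When stochastic gradient descent (SGD) runs on many processors, communication is often more expensive than computation. K-AVG reduces this cost by letting each of $P$ processors take $K$ steps on its own before the parameters are averaged. The method is also known as local SGD and as federated averaging \citep{mcmahan}.

For smooth nonconvex objectives, sequential SGD was analyzed by \citet{ghadimi} and K-AVG by \citet{zhou}. Let $L$ be the smoothness constant, $\Delta$ the initial optimality gap, $\sigma^2$ the variance of a mini-batch gradient, and $N$ the number of rounds. Under conditions on the stepsize $\gamma$ which imply $\gamma LK\le1$, Theorem 3.1 of Zhou and Cong bounds the average squared gradient norm by a quantity of order
\begin{equation}\label{zc}
\frac{\Delta}{\gamma KN}+\frac{K\gamma L\sigma^2}{P}+K^2\gamma^2L^2\sigma^2 .
\end{equation}
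Later work \citep{wang,stichkar,koloskova} removed a factor $K$ from each noise term. With a tuned stepsize this gives the rate
\begin{equation}\label{old}
\tR=\frac{L\Delta}{N}+\sqrt{\frac{L\Delta\sigma^2}{PKN}}+\Big(\frac{L^2\Delta^2\sigma^2}{KN^2}\Big)^{1/3}.
\end{equation}
For $\rho$-weakly convex objectives, \citet{luo} replaced the first term by $(L/K+\rho)\Delta/N$. This gains nothing for a general smooth objective, where $\rho=L$. To our knowledge these are the best bounds available; see Table 1 of \citet{fradin}.

For convex objectives and the error in function value, the rate of K-AVG was settled by \citet{woodworth} and \citet{glasgow}. Recent sharp or nearly sharp results concern heterogeneous convex problems \citep{patel} and variants of SCAFFOLD \citep{tovmasyan}. In the nonconvex case, both \citet{glasgow} and \citet{fradin} remark that they know of no lower bound for K-AVG. The example of \citet{qin}, in which K-AVG fails for $\gamma\ge 2/(LK)$, belongs to a setting where the processors have their own objectives.

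We close this gap. We prove that the worst-case error of K-AVG with the best fixed stepsize is of order $\min\{L\Delta,\cR\}$, where
\begin{equation}\label{rate}
\cR=\underbrace{\frac{L\Delta}{KN}}_{R_1}
+\underbrace{\sqrt{\frac{L\Delta\sigma^2}{PKN}}}_{R_2}
+\underbrace{\min\Big\{\Big(\frac{L^2\Delta^2\sigma^2}{KN^2}\Big)^{1/3},\sqrt{\frac{L\Delta\sigma^2}{KN}}\Big\}}_{R_3}
+\underbrace{\frac{\rho\Delta}{N\log(e+Z)}}_{R_4},
\qquad Z=\frac{\rho^2\Delta K}{L\sigma^2N}.
\end{equation}
The case $\rho=L$ requires nothing beyond smoothness. If $K\to\infty$ with the other parameters fixed, then (\ref{old}) stalls at $L\Delta/N$, while (\ref{rate}) tends to zero like $L\Delta/(N\log K)$. If $\rho\le L/\sqrt K$, then (\ref{rate}) decays like $K^{-1/2}$, while the bound of Luo et al.\ decays like $K^{-1/3}$. As in \citet{koloskova}, the error here is measured at the mean of the processors over all steps. Zhou and Cong measure it only at synchronization times. For their criterion we prove that (\ref{old}) cannot be improved.

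The upper bound follows the mean iterate, as in \citet{stich}. It uses the co-coercivity argument of \citet{woodworth}, which \citet{luo} extended to weakly convex objectives. We keep a negative term in that argument, and we use stepsizes larger than $1/(\rho K)$. Most of the work lies in the lower bound. One of our instances is a version of the iterate bias phenomenon of \citet{woodworth} and \citet{glasgow}. The main instance makes each averaging step undo all the progress of the preceding round. It quantifies the observation of \citet{zhang} that averaging distant iterates can hurt on a nonconvex objective. Noise in fresh orthogonal directions, and smooth interpolation of a prescribed trajectory, were used for sequential SGD by \citet{drori}.

Section 2 fixes the notation and assumptions. Section 3 states the upper and lower bounds, compares K-AVG with mini-batch SGD, and discusses the choice of $K$. Section 4 concludes, and Section 5 contains the proofs.

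\section{Preliminaries and notations}

We write $\|\cdot\|$ for the Euclidean norm, and $A\asymp A'$ if $A/A'$ lies between two positive universal constants. The parameters of the algorithm are:
\begin{itemize}
\item $P$, the number of processors;
\item $K$, the number of local steps in a round, and $N$, the number of rounds;
\item $B_n$ or $B$, the mini-batch size in round $n$;
\item $\gamma_n$ or $\gamma$, the stepsize in round $n$;
\item $\xi^j_{n,k,i}$, independent copies of a random variable $\xi$.
\end{itemize}
We seek an approximate stationary point of $F:\RR^d\to\RR$, starting from $\tw_1$. The constants $L,\Delta,M$ below are positive.

\begin{assumption}\label{a1}
The gradient of $F$ is $L$-Lipschitz, and $F+\frac\rho2\|\cdot\|^2$ is convex, where $0\le\rho\le L$.
\end{assumption}
For $\rho=L$ the second condition follows from the first, so this case is the smoothness assumption of \citet{zhou}. It is standard that Assumption \ref{a1} is equivalent to
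\begin{equation}\label{twosided}
-\frac\rho2\|w-v\|^2\le F(w)-F(v)-\langle\nabla F(v),w-v\rangle\le\frac L2\|w-v\|^2\qquad\text{for all }v,w.
\end{equation}

\begin{assumption}\label{a2}
$F(\tw_1)-\inf F\le\Delta$.
\end{assumption}
Together with smoothness this gives $\|\nabla F(\tw_1)\|^2\le2L\Delta$, so an error of order $L\Delta$ is trivial to attain.

\begin{assumption}\label{a3}
$\EE_\xi\nabla F(w;\xi)=\nabla F(w)$ for all $w$.
\end{assumption}

\begin{assumption}\label{a4}
$\EE_\xi\|\nabla F(w;\xi)-\nabla F(w)\|^2\le M$ for all $w$.
\end{assumption}
For a fixed batch size we put $\sigma^2=M/B$. An \emph{instance} consists of a dimension, an objective, a starting point and a stochastic gradient that satisfy these four assumptions. A supremum without a subscript is taken over all instances with the given $L,\rho,\Delta,M$.

\section{Main results}

The algorithm is that of \citet{zhou}, without modification.

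\medskip
\begin{algorithm}[H]
\For{$n=1,\dots,N$}{
each processor $j=1,\dots,P$ sets $w^j_{n,0}=\tw_n$\;
\For{$k=0,\dots,K-1$}{
$w^j_{n,k+1}=w^j_{n,k}-\dfrac{\gamma_n}{B_n}\displaystyle\sum_{i=1}^{B_n}\nabla F(w^j_{n,k};\xi^j_{n,k,i})$\;
}
$\tw_{n+1}=\frac1P\sum_{j=1}^Pw^j_{n,K}$\;
}
\caption{K-AVG}
\end{algorithm}
\medskip

Let $\bar w_{n,k}=\frac1P\sum_jw^j_{n,k}$. We consider two measures of error:
\[
\cE=\frac1{NK}\sum_{n=1}^N\sum_{k=0}^{K-1}\EE\|\nabla F(\bar w_{n,k})\|^2,
\qquad
\tE=\frac1N\sum_{n=1}^N\EE\|\nabla F(\tw_n)\|^2 .
\]
The first is now the usual one. It is the error of the point obtained by stopping at a uniformly random step and averaging. The second is the one used by Zhou and Cong.

\subsection{Convergence of K-AVG}

Our upper and lower bounds have the same form. For $\theta\ge0$, define
\begin{equation}\label{U}
U_\theta(\gamma)=\frac{2\Delta}{\gamma KN}+\frac{\gamma L\sigma^2}{P}+\gamma L\sigma^2\,\kappa(\gamma)\,e^{\theta\gamma\rho K},
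\qquad \kappa(\gamma)=\min\{\gamma L(K-1),1\}.
\end{equation}

\begin{theorem}[Fixed stepsize and batch size]\label{upper}
If $0<\gamma\le1/L$, then $\cE\le U_2(\gamma)$. If moreover $\gamma LK\le1$, then $\tE\le12\,U_2(\gamma)$.
\end{theorem}

The proof is in Section \ref{p:upper}. The first two terms of (\ref{U}) are those of SGD with communication after every step. The third is the cost of letting the processors drift apart. For $\gamma LK\le1$ the theorem recovers the known improvement of (\ref{zc}). The new range is $\gamma LK>1$, where $\kappa$ stops growing and the exponential factor takes over. Using this range gives the following rate.

\begin{corollary}\label{cor}
Let $\cR$ be as in (\ref{rate}). With $\gamma=\Delta/(4KN\cR)$ we have $\cE\le17\,\cR$.
\end{corollary}

The proof is in Section \ref{p:cor}. The argument for Theorem \ref{upper} also covers parameters that change between rounds.

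\begin{theorem}[Varying stepsize and batch size]\label{varying}
If $0<\gamma_n\le1/L$ for all $n$ and $\Gamma=\sum_{n=1}^N\gamma_n$, then
\[
\frac1{K\Gamma}\sum_{n=1}^N\gamma_n\sum_{k=0}^{K-1}\EE\|\nabla F(\bar w_{n,k})\|^2
\le\frac{2\Delta}{K\Gamma}+\frac{LM}{\Gamma}\sum_{n=1}^N\frac{\gamma_n^2}{B_n}\Big(\frac1P+\kappa(\gamma_n)e^{2\gamma_n\rho K}\Big).
\]
\end{theorem}

\subsection{No fixed stepsize gives a better rate}

The exponential in (\ref{U}) is a property of the algorithm. For every stepsize, Theorem \ref{upper} is sharp up to the trivial bound, the leading constant and the constant in the exponent.

\begin{theorem}[Lower bound]\label{lower}
Let $P\ge2$, $K,N,B\ge1$, $\gamma>0$ and $c=1/30000$. Then
\[
\sup\cE\ge c\min\{L\Delta,U_c(\gamma)\},\qquad \sup\tE\ge c\min\{L\Delta,U_0(\gamma)\}.
\]
Moreover, if $\gamma L\le2$ and $\gamma\rho K\ge1/c$, there is an instance on which, with probability at least $1/2$,
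\begin{equation}\label{alliter}
\min_{j\le P,\ n\le N,\ k<K}\|\nabla F(w^j_{n,k})\|^2\ge\frac14\min\Big\{\frac{\Delta}{\gamma K},\ \gamma\rho\sigma^2\big(e^{\gamma\rho K/40}-1\big)\Big\}.
\end{equation}
\end{theorem}

The proof is in Section \ref{p:lower}. The right side of (\ref{alliter}) depends on neither $N$ nor $P$. Hence the exponential error floor cannot be removed by more rounds, by more processors, or by selecting the best point at which a gradient was computed. All our hard instances are finite sums with bounded noise.

Optimizing over the stepsize gives the exact rates. Put
\[
\cE^*=\inf_{\gamma\ge0}\sup\cE,\qquad \tE^*=\inf_{\gamma\ge0}\sup\tE .
\]

\begin{theorem}[Exact rate]\label{exact}
For all $P,K\ge2$, $N,B\ge1$ and $0\le\rho\le L$,
\[
\cE^*\asymp\min\{L\Delta,\cR\},\qquad \tE^*\asymp\min\{L\Delta,\tR\}.
\]
For $K=1$ and $P\ge2$, we have $\cE^*\asymp\min\{L\Delta,R_1+R_2\}$.
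\end{theorem}

The proof is in Section \ref{p:exact}. The case $K=1$ is the known rate of SGD \citep{ghadimi,drori}, and is included for comparison.

\subsection{Comparison of K-AVG against mini-batch SGD}

Take $\rho=L$, so that $Z=L\Delta K/(\sigma^2N)$. Mini-batch SGD with the same numbers of samples and rounds is K-AVG with one local step and batch size $KB$. Apart from the trivial cap $L\Delta$, Theorem \ref{exact} gives the rates
\begin{align*}
\text{mini-batch SGD:}&\quad\frac{L\Delta}N\Big(1+\frac1{\sqrt{PZ}}\Big),\\
\text{K-AVG:}&\quad\frac{L\Delta}N\Big(\frac1K+\frac1{\sqrt{PZ}}+\min\{Z^{-1/3},Z^{-1/2}\}+\frac1{\log(e+Z)}\Big).
\end{align*}
For $Z\ge1$, the second rate is smaller than both the first rate and (\ref{old}) by a factor of order $\min\{K,\log(e+Z)\}$. For $Z\le1$ we have $\cR\asymp\tR$, so the earlier bound is sharp there. In the range $P^{-3}\ll Z\ll1$, K-AVG is slower than mini-batch SGD. \citet{fradin} drew such a conclusion in the nonconvex case from the known upper bounds. Theorem \ref{exact} shows that it holds for the algorithm itself.

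For $Z\ge1$, SGD on a single processor has rate $\frac{L\Delta}{N}(K^{-1}+Z^{-1/2})$, which is at least as good as that of K-AVG. Thus, as in the convex case, K-AVG does not beat the better of these two baselines in the worst case. That combination is known to be optimal up to logarithmic factors; see \citet{tyurin} and \citet{fradin}.

\subsection{How large $K$ can be without slowing convergence}

Fix the number $S=NK$ of steps per processor. \citet{zhou} showed that the minimizer of their upper bound over $K$ can exceed $1$. In the worst case, and with a tuned stepsize, such a gain is at most a constant factor. On the other hand, $K$ can be large at no cost.

\begin{theorem}\label{delay}
Fix $S$ and $P\ge2$. For $K$ dividing $S$, let $\cE^*(K)$ be the value of $\cE^*$ with $N=S/K$, and let $K_0=\sqrt{\sigma^2S/(L\Delta P^3)}$. There is a universal constant $c'>0$ such that, for $K\ge2$,
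\begin{enumerate}
\item[(i)] $\cE^*(K)\ge c'\cE^*(1)$;
\item[(ii)] $\cE^*(K)\asymp\cE^*(1)$ if $K\le K_0$;
\item[(iii)] $\cE^*(K)\ge c'\min\{L\Delta,\ (K/K_0)^{1/3}R_2,\ \sqrt P\,R_2\}$.
\end{enumerate}
\end{theorem}
\begin{proof}
The terms $R_1$ and $R_2$ depend on $K$ and $N$ only through $S$. Direct substitution gives $R_3=R_2\min\{(K/K_0)^{1/3},\sqrt P\}$ and $R_4\le L\Delta K/S=R_2K/(PK_0)$. All three claims now follow from Theorem \ref{exact}.
\end{proof}

The term $R_2=\sqrt{L\Delta\sigma^2/(PS)}$ represents linear speedup in $P$. For fixed $L,\Delta,\sigma$, it is known that order $P^{3/2}S^{1/2}$ rounds suffice to attain it \citep{wang}. Part (iii) shows that, for $K\ge2$ and $P\to\infty$, this many rounds are also necessary.

\section{Conclusion}

We have determined the worst-case rate of K-AVG with a fixed stepsize for smooth objectives, for every degree of nonconvexity $0\le\rho\le L$. Stepsizes beyond $1/(LK)$ improve on the earlier guarantees, and an exponential error floor limits the improvement to exactly (\ref{rate}).

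Our results concern processors that sample from the same distribution, as in \citet{zhou}. The bounds of \citet{koloskova} and \citet{luo} also cover heterogeneous data, which we do not treat. Our hard instances depend on the stepsize, and their dimension is polynomial in $P,K,N,B$. We leave open lower bounds for varying stepsizes, lower bounds in fixed dimension, and the best constant in the exponent.

\section{Proofs}

\subsection{Proof of Theorems \ref{upper} and \ref{varying}}\label{p:upper}

Fix a round and omit its index. Write a local step as
\[
w^j_{k+1}=w^j_k-\gamma\big(\nabla F(w^j_k)+\zeta^j_k\big).
\]
Given the past, the $\zeta^j_k$ are independent and centered, with second moments at most $\sigma^2$. All iterates have finite second moments, by induction. Define
\[
V_k=\frac1P\sum_j\|w^j_k-\bar w_k\|^2,\qquad
b_k=\frac1P\sum_j\nabla F(w^j_k)-\nabla F(\bar w_k),\qquad
\bar\zeta_k=\frac1P\sum_j\zeta^j_k .
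\]

\paragraph{Descent of the mean.}
We have $\bar w_{k+1}=\bar w_k-\gamma(\nabla F(\bar w_k)+b_k+\bar\zeta_k)$. Apply (\ref{twosided}) and the identity $2\langle v,v+b\rangle=\|v\|^2+\|v+b\|^2-\|b\|^2$. Since $\gamma L\le1$, the coefficient of $\|\nabla F(\bar w_k)+b_k\|^2$ is nonpositive, and we get
\begin{equation}\label{descent}
\EE F(\bar w_{k+1})\le\EE F(\bar w_k)-\frac\gamma2\EE\|\nabla F(\bar w_k)\|^2+\frac\gamma2\EE\|b_k\|^2+\frac{\gamma^2L\sigma^2}{2P}.
\end{equation}

\paragraph{The drift.}
The function $H=F+\frac\rho2\|\cdot\|^2$ is convex with $(L+\rho)$-Lipschitz gradient. Let $d^j=\nabla H(w^j_k)-\nabla H(\bar w_k)$. The mean of the $d^j$ is $b_k$, and co-coercivity gives $\langle d^j,w^j_k-\bar w_k\rangle\ge\|d^j\|^2/(L+\rho)$. Put $\Phi(w)=w-\gamma\nabla F(w)$ and $\lambda=(1+\gamma\rho)^2$. Then
\begin{align*}
\|\Phi(w^j_k)-\Phi(\bar w_k)\|^2&=\|(1+\gamma\rho)(w^j_k-\bar w_k)-\gamma d^j\|^2\\
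&\le\lambda\|w^j_k-\bar w_k\|^2-\gamma\,\frac{2-\gamma(L-\rho)}{L+\rho}\|d^j\|^2
\le\lambda\|w^j_k-\bar w_k\|^2-\frac\gamma L\|d^j\|^2,
\end{align*}
where the last step uses $\gamma\le1/L$. The mean squared distance of the points $\Phi(w^j_k)$ from their own mean is at most their mean squared distance from $\Phi(\bar w_k)$. The centered noise adds at most $\gamma^2\sigma^2$ in expectation. By Jensen's inequality,
\begin{equation}\label{Vrec}
\EE V_{k+1}\le\lambda\,\EE V_k-\frac\gamma L\EE\|b_k\|^2+\gamma^2\sigma^2,\qquad V_0=0.
\end{equation}

We use (\ref{Vrec}) in two ways. Dropping the negative term gives
\[
\EE\|b_k\|^2\le L^2\EE V_k\le(K-1)\gamma^2L^2\sigma^2\lambda^K\qquad(k<K).
\]
Keeping it gives
\[
0\le\EE V_K\le\sum_{k=0}^{K-1}\lambda^{K-1-k}\Big(\gamma^2\sigma^2-\frac\gamma L\EE\|b_k\|^2\Big),
\]
and hence $\sum_{k<K}\EE\|b_k\|^2\le K\gamma L\sigma^2\lambda^K$. Since $\lambda^K\le e^{2\gamma\rho K}$, the two estimates yield
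\begin{equation}\label{bias}
\frac1K\sum_{k=0}^{K-1}\EE\|b_k\|^2\le\gamma L\sigma^2\kappa(\gamma)e^{2\gamma\rho K}.
\end{equation}

Sum (\ref{descent}) over $k$, insert (\ref{bias}), and restore the round index:
\[
\gamma_n\sum_{k=0}^{K-1}\EE\|\nabla F(\bar w_{n,k})\|^2\le2\,\EE\big[F(\tw_n)-F(\tw_{n+1})\big]+\frac{K\gamma_n^2LM}{B_n}\Big(\frac1P+\kappa(\gamma_n)e^{2\gamma_n\rho K}\Big).
\]
Summing over $n$ proves Theorem \ref{varying}. Its special case with fixed parameters is $\cE\le U_2(\gamma)$.

\paragraph{The synchronized iterates.}
Suppose $\gamma LK\le1$. Let $A_n^2$ and $\beta_n^2$ be the averages of $\EE\|\nabla F(\bar w_k)\|^2$ and $\EE\|b_k\|^2$ over $0\le k<K$ in round $n$. The $\bar\zeta_k$ are martingale differences. Minkowski's inequality therefore gives, for $k<K$,
\[
L\big(\EE\|\bar w_k-\tw_n\|^2\big)^{1/2}\le\gamma LK(A_n+\beta_n)+\gamma L\sigma\sqrt{K/P}\le A_n+\beta_n+\sqrt{\gamma L\sigma^2/P}.
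\]
Choose $k$ with $\EE\|\nabla F(\bar w_k)\|^2\le A_n^2$. By smoothness and the Cauchy--Schwarz inequality,
\[
\EE\|\nabla F(\tw_n)\|^2\le\Big(2A_n+\beta_n+\sqrt{\gamma L\sigma^2/P}\Big)^2\le6\Big(A_n^2+\beta_n^2+\frac{\gamma L\sigma^2}P\Big).
\]
Averaging over $n$ and using (\ref{bias}) gives $\tE\le6\cE+6U_2(\gamma)\le12U_2(\gamma)$. \qed

\subsection{Proof of Corollary \ref{cor}}\label{p:cor}

Put $a=R_1$, $t=\gamma L$, $u=\gamma\rho K$ and $\psi(t)=t\sigma^2\min\{tK,1\}$. Then
\[
U_2(\gamma)\le\frac{2a}t+\frac{t\sigma^2}P+\psi(t)e^{2u}.
\]
We record two identities, the second for $\rho>0$:
\begin{equation}\label{ids}
\psi(a/R_3)=R_3,\qquad t\sigma^2=\frac at\cdot\frac{u^2}Z .
\end{equation}
The first holds because $t\psi(t)=\min\{t^3K\sigma^2,t^2\sigma^2\}$ equals $a$ at $t=a/R_3$. The second follows by substitution.

The chosen stepsize has $t=a/(4\cR)\le1/4$, so Theorem \ref{upper} applies. We have $2a/t=8\cR$ and $t\sigma^2/P=R_2^2/(4\cR)\le\cR/4$. Since $\psi(t)/t$ is nondecreasing, $\psi(t)\le R_3/4$.

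If $u\le1$, then $\psi(t)e^{2u}\le2\cR$. Suppose $u>1$. From $\cR\ge R_4$ we get $4u\le\log(e+Z)$. Thus $Z>e$ and $u^2e^{2u}\le e^{4u}\le2Z$. By (\ref{ids}),
\[
\psi(t)e^{2u}\le t\sigma^2e^{2u}\le2a/t=8\cR .
\]
In both cases $U_2(\gamma)\le17\cR$. \qed

\subsection{Proof of Theorem \ref{lower}}\label{p:lower}

Consider first the noiseless instance
\begin{equation}\label{quad}
F(x)=\frac L2x^2,\qquad \tw_1=\sqrt{2\Delta/L}.
\end{equation}
If $\gamma L\ge2$, every iterate has squared gradient at least $2L\Delta$. We may therefore assume from now on that $\gamma L\le2$. We give one instance for each term of (\ref{U}).

For $\mu,g>0$, let $h_{\mu,g}$ be the Huber function
\[
h_{\mu,g}(y)=\begin{cases}\frac\mu2\|y\|^2,&\|y\|\le g/\mu,\\[2pt] g\|y\|-\frac{g^2}{2\mu},&\|y\|>g/\mu.\end{cases}
\]
It is convex, and $0\le h_{\mu,g}(y)\le g\|y\|$. Its gradient is $\mu$-Lipschitz, points along $y$, and has norm $\min\{\mu\|y\|,g\}$.

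\begin{lemma}\label{l:slope}
There is a convex instance with $\cE=\tE\ge\frac14\min\{L\Delta,2\Delta/(\gamma KN)\}$.
\end{lemma}
\begin{proof}
Take $F=h_{L,g}$ on $\RR$ without noise, with $g^2=\Delta/(\frac1{2L}+\gamma KN)$ and $\tw_1=g/L+\gamma gKN$. Then $F(\tw_1)=\Delta$ and $\inf F=0$. Every iterate is at least $g/L$, so its gradient is $g$.
\end{proof}

The other instances share a source of noise. Let $m=(PKNB)^2$, and let $\xi$ be uniform on the signed basis vectors $\pm e_1,\dots,\pm e_m$. Let $\cO$ be the event that the $PKNB$ samples drawn by the algorithm use distinct coordinates. A union bound over pairs gives $\Pr(\cO)\ge1/2$. For an amplitude $0<s\le\sigma$, put
\begin{equation}\label{noise}
\zeta^j_{n,k}=\frac s{\sqrt B}\sum_{i=1}^B\xi^j_{n,k,i}.
\end{equation}
On $\cO$, these vectors have norm $s$ and pairwise disjoint supports.

\begin{lemma}\label{l:cone}
Let $T$ be either $\gamma L\sigma^2/P$ or $\gamma L\sigma^2\kappa(\gamma)$. There is a convex instance on which both $\cE$ and $\tE$ are at least $\min\{L\Delta,T\}/2560$.
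\end{lemma}
\begin{proof}
Put $\eta=\gamma L/2\le1$. In the second case we may assume $K\ge2$. In the two cases respectively, define
\[
\text{(a)}\quad k_0=0,\quad r^2=\frac{\gamma s^2}{LP};\qquad\qquad
\text{(b)}\quad k_0=\min\{\lfloor K/2\rfloor,\lceil1/\eta\rceil\},\quad r^2=\frac{\gamma^2s^2k_0}5 .
\]
In both cases $\eta k_0\le2$ and $2k_0\le K$. In case (b), $\gamma Lk_0\ge\kappa(\gamma)/2$. Choose the largest $s\le\sigma$ for which $Lr^2\le\Delta$. Then $L^2r^2\ge\min\{L\Delta,T\}/10$.

\emph{The instance.} Write $w=(x,y)\in\RR\times\RR^{m+1}$. Let $C$ be the convex cone $\{\|y\|\le x\}$, let $\varepsilon=Lr/8$, and set
\[
F(w)=\varepsilon x+\frac L2\operatorname{dist}(w,C)^2,\qquad F(w;\xi)=F(w)+s\sqrt B\langle\xi,y\rangle,\qquad \tw_1=(r/2,\,re_{m+1}).
\]
The function $F$ is convex with $L$-Lipschitz gradient. The noise is centered, with variance $s^2B\le M$. Since $\operatorname{dist}(w,C)\ge\max\{-x,0\}$, we have $\inf F\ge-\varepsilon^2/(2L)=-Lr^2/128$. Also $F(\tw_1)=Lr^2/8$, so the gap is at most $\Delta$.

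For $x\ge0$, the formula for the projection onto $C$ gives
\[
\nabla F(w)=\Big(\varepsilon-p,\ p\frac y{\|y\|}\Big),\qquad p=\frac L2(\|y\|-x)_+,
\]
where the second component is $0$ if $y=0$. Hence $\|\nabla F(w)\|^2\ge\varepsilon^2/2=L^2r^2/128$ whenever $x\ge0$. It suffices to show that, on $\cO$, the coordinate $x$ never becomes negative.

\emph{The dynamics.} As long as $x\ge0$, a local step is
\[
x^+=x-\frac{\eta r}4+\eta(\|y\|-x)_+,\qquad y^+=(1-\alpha)y-\gamma\zeta,
\]
where $\alpha\in[0,\eta]$ depends only on $x$ and $\|y\|$, and $\zeta$ is given by (\ref{noise}). On $\cO$, the new noise is orthogonal to the current vectors $y$ of all processors. By induction, all processors have the same $x$, $\|y\|$ and $\alpha$ at each step. Writing $\bar y$ for the mean over processors, we obtain
\[
\|y^+\|^2\ge(1-\eta)^2\|y\|^2+\gamma^2s^2,\qquad
\|\bar y^+\|^2\ge(1-\eta)^2\|\bar y\|^2+\gamma^2s^2/P .
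\]

We claim that $\|y\|\ge r$ at all steps $k\ge k_0$ of a round. In case (a), $\gamma^2s^2/P=2\eta r^2$, so the inequality $\|\bar y\|\ge r$ is preserved. It holds initially, averaging does not change $\bar y$, and $\|y\|\ge\|\bar y\|$. In case (b), put $v=\min\{\|y\|^2,r^2\}$. Then
\[
\|y^+\|^2\ge v-2\eta r^2+5r^2/k_0\ge v+r^2/k_0,
\]
which proves the claim.

Suppose a round starts with $x\ge r/2$. Each of the first $k_0$ steps decreases $x$ by at most $\eta r/4$. Since $\eta k_0\le2$, these steps keep $x\ge0$. In each later step $\|y\|\ge r$, so
\[
x^+\ge(1-\eta)x+\frac34\eta r\ge\min\{x,r/2\}+\frac{\eta r}4 .
\]
There are $K-k_0\ge k_0$ such steps. Thus $x$ stays nonnegative and the round ends with $x\ge r/2$. Induction over the rounds finishes the proof.
\end{proof}

For the exponential term we prescribe the objective near the trajectories and then extend it. The following extension lemma is known in several forms \citep{taylor,drori,rotaru}. We include a proof, which uses the convex envelope construction of \citet{azagra}.

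\begin{lemma}\label{l:ext}
Let $X\subset\RR^d$ be nonempty, and let $f_v\in\RR$ and $p_v\in\RR^d$ be given for $v\in X$. Put
\[
q_v(w)=f_v+\langle p_v,w-v\rangle+\frac L2\|w-v\|^2,\qquad
\ell_v(w)=f_v+\langle p_v,w-v\rangle-\frac\rho2\|w-v\|^2 .
\]
Suppose that $\ell_{v'}\le q_v$ on $\RR^d$ for all $v,v'\in X$. Then there is an $F$ satisfying Assumption \ref{a1}, with $F(v)=f_v$ and $\nabla F(v)=p_v$ on $X$, and with
\[
\inf F\ge f_*:=\inf_{v\in X}\Big(f_v-\frac{\|p_v\|^2}{2L}\Big).
\]
\end{lemma}
\begin{proof}
Let $Q=\inf_vq_v+\frac\rho2\|\cdot\|^2$, let $Q^{**}$ be its Fenchel biconjugate, and put $F=Q^{**}-\frac\rho2\|\cdot\|^2$. Each $\ell_v+\frac\rho2\|\cdot\|^2$ is an affine minorant of $Q$. Hence $Q^*$ is proper and $\ell_v\le F\le q_v$.

The conjugate $Q^*=\sup_v(q_v+\frac\rho2\|\cdot\|^2)^*$ is a supremum of $\frac1{L+\rho}$-strongly convex quadratics, so it is closed and $\frac1{L+\rho}$-strongly convex. Therefore $Q^{**}$ is convex with $(L+\rho)$-Lipschitz gradient, which gives (\ref{twosided}) for $F$. The inequalities $\ell_v\le F\le q_v$ force $F(v)=f_v$ and $\nabla F(v)=p_v$. Finally, if $f_*$ is finite, then $f_*+\frac\rho2\|\cdot\|^2$ is a continuous convex minorant of $Q$, and so of $Q^{**}$.
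\end{proof}

In the next construction, the processors descend along a ridge and slide off it in mutually orthogonal directions. At the end of the round their mean is far from all of their paths. This leaves room to raise the objective there to its initial height and to start a new ridge.

\begin{lemma}\label{l:ridge}
Let $P\ge2$ and $u=\gamma\rho K\ge30000$. There is an instance on which (\ref{alliter}) holds on $\cO$, and
\[
\cE\ge\frac1{40}\min\{L\Delta,\gamma L\sigma^2e^{u/40}\}.
\]
\end{lemma}
\begin{proof}
Since $\gamma\rho\le2$, we have $K\ge15000$. Define $g>0$ and $s\in(0,\sigma]$ by
\[
g^2=\frac14\min\Big\{\frac\Delta{\gamma K},\ \gamma\rho\sigma^2(e^{u/40}-1)\Big\}=\frac14\gamma\rho s^2(e^{u/40}-1).
\]
Put $D=\gamma gK$ and $G=\sqrt{LgD}$. Note that $g=\rho D/u$.

\emph{Step 1: a scalar recursion.} Let $r_0=0$ and
\begin{equation}\label{rrec}
r_{k+1}=\sqrt{\big(r_k+\gamma\min\{\rho r_k,g\}\big)^2+\gamma^2s^2}.
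\end{equation}
This sequence is increasing. We claim that
\begin{equation}\label{track}
|r_k-\gamma gk|\le D/20\qquad(0\le k\le K).
\end{equation}
By induction and the triangle inequality in $\RR^2$, we have $r_k\le\gamma gk+\gamma s\sqrt k$. Since $g^2K=\frac14us^2(e^{u/40}-1)\ge400s^2$, we have $\gamma s\sqrt K\le D/20$. This proves one side of (\ref{track}).

For the other side, let $k_1=\lfloor K/20\rfloor\ge K/40$ and $\lambda=(1+\gamma\rho)^2$. As $\gamma\rho\le2$, we have $e^{\gamma\rho}\le\lambda\le1+4\gamma\rho$. If $r_{k_1}<g/\rho$, then $r_{k+1}^2=\lambda r_k^2+\gamma^2s^2$ for all $k<k_1$, and so
\[
r_{k_1}^2=\gamma^2s^2\frac{\lambda^{k_1}-1}{\lambda-1}\ge\frac{\gamma s^2}{4\rho}(e^{u/40}-1)=\frac{g^2}{\rho^2},
\]
a contradiction. Thus $r_{k+1}\ge r_k+\gamma g$ for $k\ge k_1$. It follows that $r_k\ge\gamma g(k-k_1)\ge\gamma gk-D/20$ for all $k$.

\emph{Step 2: separated sets.} Write $w=(z,x,y_1,\dots,y_N)\in\RR^2\times(\RR^m)^N$. For $1\le n\le N$, define
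\begin{align*}
\chi_n(w)&=x-(n-1)D-\|y_n\|,\\
X_n&=\big\{w:\ z=0,\ (n-1)D\le x\le nD,\ |\chi_n(w)|\le D/20,\ \chi_l(w)\ge D/10\text{ for }l<n\big\},\\
Y_n&=\big\{w:\ z=0,\ x\le(n-\tfrac14)D,\ \chi_l(w)\ge D/10\text{ for }l\le n\big\}.
\end{align*}
Put $X_0=\bigcup_{n=1}^NY_n$. We claim that any two of $X_0,\dots,X_N$ are at distance at least $D/30$.

Let $v\in X_n$ with $n\ge1$. If $v'\in X_l$ with $l>n$, or $v'\in Y_l$ with $l\ge n$, then $\chi_n(v')-\chi_n(v)\ge D/20$. Since $\chi_n$ is $\sqrt2$-Lipschitz, $\|v-v'\|\ge D/30$. If $v'\in Y_l$ with $l<n$, then the $x$-coordinates differ by at least $D/4$. This proves the claim.

\emph{Step 3: the objective.} Define
\[
\phi_0(w)=Gz,\qquad \phi_n(w)=-g\big(x-(n-1)D\big)-h_{\rho,g}(y_n)\quad(1\le n\le N).
\]
For $v\in X_n$ and $0\le n\le N$, prescribe $f_v=\phi_n(v)$ and $p_v=\nabla\phi_n(v)$. On $X_0$ we have $f_v=0$. On $X_n$ with $n\ge1$ we have $\|y_n\|\le21D/20$, and hence
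\begin{equation}\label{data}
-3gD\le f_v\le0,\qquad g\le\|p_v\|\le\sqrt2\,g .
\end{equation}

We check the hypothesis of Lemma \ref{l:ext}. Each $\phi_n$ satisfies (\ref{twosided}), so $\ell_{v'}\le\phi_n\le q_v$ when $v$ and $v'$ lie in the same set $X_n$. Suppose they lie in different sets. Fix $w$, and put
\[
\alpha=\|w-v\|,\qquad\alpha'=\|w-v'\|,\qquad\beta=\alpha+\alpha'\ge D/30 .
\]
At most one of $v,v'$ lies in $X_0$. Both have $z$-coordinate zero, so the linear term belonging to such a point has absolute value $G|z|\le G\alpha$, where $z$ is the first coordinate of $w$. Using (\ref{data}), then $G\alpha\le gD+L\alpha^2/4$ and $L\ge\rho$, we get
\begin{align*}
q_v(w)-\ell_{v'}(w)&\ge-3gD-G\alpha-\sqrt2\,g\beta+\frac L2\alpha^2+\frac\rho2\alpha'^2\\
&\ge-4gD-\sqrt2\,g\beta+\frac\rho8\beta^2 .
\end{align*}
Since $D\le30\beta$ and $g=\rho D/u\le30\rho\beta/u$,
\[
4gD+\sqrt2\,g\beta\le122\,g\beta\le\frac{3660}u\rho\beta^2\le\frac\rho8\beta^2 .
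\]
So the hypothesis holds. Let $F$ be the function given by Lemma \ref{l:ext}, and start at $\tw_1=0\in X_1$. Then $F(\tw_1)=0$. Since $g/L\le D$,
\[
\inf F\ge\min\{-3gD-g^2/L,\ -gD/2\}\ge-4gD=-4\gamma Kg^2\ge-\Delta .
\]

\emph{Step 4: the stochastic gradient.} Choose smooth functions $\omega_1,\dots,\omega_N:\RR\to[0,1]$ with disjoint compact supports, such that $\omega_n=1$ on $[(n-1)D,\,nD-\gamma g]$. Choose $\tau>0$ with $\tau|\omega_n'|\le1$ everywhere for all $n$. Set
\[
F(w;\xi)=F(w)+s\sqrt B\,\tau\sum_{n=1}^N\omega_n(x)\sin\big(\langle\xi,y_n\rangle/\tau\big).
\]
The added term is odd in $\xi$, so Assumption \ref{a3} holds. At any point, at most one summand has a nonzero gradient. The noise therefore has squared norm at most $s^2B(\sin^2+\cos^2)\le M$, so Assumption \ref{a4} holds. If $\omega_n(x)=1$ and $\langle\xi,y_n\rangle=0$, the noise equals $s\sqrt B\,\xi$ in block $y_n$ and vanishes in all other coordinates.

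\emph{Step 5: the trajectory on $\cO$.} We show by induction that round $n$ starts at a point with
\begin{equation}\label{start}
z=0,\qquad x=(n-1)D,\qquad y_l=0\ \ (l\ge n),\qquad \chi_l\ge D/10\ \ (l<n).
\end{equation}
This holds for $n=1$. Assume it for $n$. We claim that after $k\le K$ local steps, each processor has $x=(n-1)D+\gamma gk$ and $\|y_n\|=r_k$, its block $y_n$ is supported on the coordinates it has sampled in this round, and its other coordinates are unchanged.

The claim holds for $k=0$. Suppose it holds for some $k<K$. The functions $\chi_l$ with $l<n$ have not decreased, so (\ref{track}) gives $w^j_{n,k}\in X_n$. Hence $\nabla F=\nabla\phi_n$ at this point. Moreover $\omega_n(x)=1$, and the new samples are orthogonal to $y_n$. The next step is therefore
\[
x^+=x+\gamma g,\qquad y_n^+=y_n+\gamma\nabla h_{\rho,g}(y_n)-\gamma\zeta^j_{n,k}.
\]
By orthogonality and (\ref{rrec}), $\|y_n^+\|=r_{k+1}$. This proves the claim.

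The blocks $y_n$ of different processors have disjoint supports, so their mean has norm $r_k/\sqrt P$. For $K/2\le k\le K$, (\ref{track}) and $P\ge2$ give
\begin{equation}\label{mean}
\chi_n(\bar w_{n,k})=\gamma gk-\frac{r_k}{\sqrt P}\ge\Big(1-\frac1{\sqrt2}\Big)\frac D2-\frac D{20\sqrt2}>\frac D{10}.
\end{equation}
Taking $k=K$ proves (\ref{start}) for $n+1$.

We have shown that $w^j_{n,k}\in X_n$ for all $j$, $n$ and $k<K$. Thus (\ref{data}) gives (\ref{alliter}). By (\ref{mean}), we also have $\bar w_{n,k}\in Y_n$ whenever $K/2\le k\le3K/4$, and then $\|\nabla F(\bar w_{n,k})\|=G$. There are at least $K/5$ such $k$ in every round. Since $\Pr(\cO)\ge1/2$,
\[
\cE\ge\frac{G^2}{10}=\frac{L\gamma Kg^2}{10}=\frac1{40}\min\big\{L\Delta,\ \gamma L\sigma^2u(e^{u/40}-1)\big\}.
\]
As $u(e^{u/40}-1)\ge e^{u/40}$, the lemma follows.
\end{proof}

We now finish the proof of Theorem \ref{lower}. Let $T_1,T_2,T_3$ be the three terms of $U_c(\gamma)$. We claim that $\sup\cE\ge\min\{L\Delta,T_i\}/7000$ for each $i$. For $T_1$ and $T_2$ this follows from Lemmas \ref{l:slope} and \ref{l:cone}. For $T_3$, if $\gamma\rho K<1/c$, then $T_3\le e\,\gamma L\sigma^2\kappa(\gamma)$ and Lemma \ref{l:cone} applies, because $2560e<7000$. Otherwise Lemma \ref{l:ridge} applies, because $\kappa(\gamma)\le1$ and $c\le1/40$.

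Since $\min\{L\Delta,T_1+T_2+T_3\}\le3\max_i\min\{L\Delta,T_i\}$, the bound on $\sup\cE$ follows. The bound on $\sup\tE$ follows in the same way from Lemmas \ref{l:slope} and \ref{l:cone}. Statement (\ref{alliter}) is part of Lemma \ref{l:ridge}. \qed

\subsection{Proof of Theorem \ref{exact}}\label{p:exact}

We use the notation $a,t,u,\psi$ of Section \ref{p:cor}.

\paragraph{Upper bounds.}
The choice $\gamma=0$ gives $\cE=\tE\le2L\Delta$, and Corollary \ref{cor} gives $\cE^*\le17\cR$. For $\tE^*$, take $t=a/\tR\le1/K$. Then $u\le1$, and
\[
U_2(\gamma)\le\frac{2a}t+\frac{t\sigma^2}P+e^2t^2K\sigma^2\le(3+e^2)\tR .
\]
Theorem \ref{upper} gives $\tE^*\le12(3+e^2)\tR$. For $K=1$ we have $\kappa=0$, and $t=a/(R_1+R_2)$ gives $\cE\le3(R_1+R_2)$.

\paragraph{Lower bounds.}
If $t=0$ or $t\ge2$, the instance (\ref{quad}) has $\cE,\tE\ge2L\Delta$. Let $0<t<2$. We compare (\ref{U}) with each term of (\ref{rate}).
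\begin{itemize}
\item We have $U_0\ge2a/t\ge R_1$, and $U_0\ge2a/t+t\sigma^2/P\ge R_2$. By Theorem \ref{lower}, this settles the case $K=1$. From now on $K\ge2$, so that $\kappa(\gamma)\ge\frac12\min\{tK,1\}$.
\item If $t\le a/R_3$, then $U_0\ge2a/t\ge R_3$. Otherwise $U_0\ge\psi(t)/2\ge R_3/2$ by (\ref{ids}).
\item Suppose $\rho>0$, and note that $a/t=\rho\Delta/(Nu)$. If $cu\le\log(e+Z)$, then $U_c\ge a/t\ge cR_4$. Otherwise $tK\ge u\ge1$ and $e^{cu}\ge Z$, so (\ref{ids}) gives
\[
U_c\ge\frac{t\sigma^2Z}2=\frac{\rho\Delta u}{2N}\ge\frac{R_4}2 .
\]
\end{itemize}
Thus $U_c(\gamma)\ge c\cR/4$, and Theorem \ref{lower} gives $\cE^*\ge\frac{c^2}4\min\{L\Delta,\cR\}$.

For $\tE^*$, the first two items and Theorem \ref{lower} give $\sup\tE\ge\frac c4\min\{L\Delta,R_2+R_3\}$. The first iterate of (\ref{quad}) gives $\sup\tE\ge2L\Delta/N$. The last term of $\tR$ equals $(L\Delta/N)^{1/3}(\sqrt{a\sigma^2})^{2/3}$. It is therefore either at most $L\Delta/N$, or at most $\sqrt{a\sigma^2}$, in which case it equals $R_3$. Hence $\tR\le2L\Delta/N+R_2+R_3$, and the lower bound on $\tE^*$ follows. \qed

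\end{document}
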